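# Any Edge Is Enough: Exact State Tracking by Leveraging Arbitrarily Weak LMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak language model (LM) can speed up the pre-training of a stronger one. The existing explanation trades reduced variance against the teacher's bias, so its guarantee fades as the teacher gets worse. We show that an almost useless teacher can make the difference between cryptographic hardness and optimal prediction in polynomial time.

Consider long documents whose final token depends on the state of an unknown permutation automaton. Each quotient of the automaton defines a loss plateau. Given a corpus and *any* teacher, our student reaches the first plateau at or below the teacher's loss, up to any prescribed tolerance. If the automaton is primitive, an inverse-polynomial gain over the unigram predictor therefore yields a student arbitrarily close to Bayes-optimal. The teacher's errors may be adversarial.

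We extend this conclusion to non-reversible automata with irreducible memory and, under a pairwise condition on the teacher, to general finite-state LMs. The method scores real continuations after unrelated prefixes. Under the noisy parity assumption, no efficient method that evaluates the teacher only on corpus documents can achieve these guarantees, even with a nearly optimal teacher.

## 1 Introduction

When a new LM is pre-trained, a weaker one is usually at hand. Rawat et al. (2024) put it to use in a two-stage method, SALT, which distills from the weak model early and then trains on the corpus alone. They report about 28% less training time. Their risk bounds explain the gain statistically: soft labels lower the variance, at the price of a bias proportional to the teacher's total variation distance from the truth. On this account, a teacher is useful where it is nearly right.

Pre-training also faces a computational obstacle. Even for a two-state source, a corpus may determine the optimal predictor while no known efficient algorithm can find it. This suggests a different question:

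> *How weak can a teacher be and still take a student, efficiently, all the way to the optimal predictor?*

We answer it for *state tracking*, a standard test of long-range computation in LMs (Liu et al., 2023; Merrill et al., 2024). Unless the task has a coarser version that the teacher could be solving instead, any noticeable edge is enough. The teacher may be right on a small unknown set of documents, or slightly right on all of them. Its bias does not enter the student's risk.

The reason is that the two sources of supervision have complementary defects. Corpus labels have harmless noise, but they cannot be requested on chosen inputs. The teacher accepts any input, but its errors are arbitrary. We combine them by measuring the teacher's loss on a real continuation placed after an unrelated prefix. Our contributions are as follows.

(i) For every permutation automaton, we show that any teacher's loss can be rounded down to a plateau in polynomial time (Sec. 3.1).

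(ii) We obtain near-optimal students for non-reversible automata with irreducible memory (Sec. 3.2) and for finite-state LMs with dependent tokens (Sec. 3.3).

(iii) We prove, under the noisy parity assumption, that distillation and data selection on the corpus cannot do the same (Sec. 3.4).

The algorithm, SPLICE, is given in Sec. 4. All proofs are in the appendix.

## 2 Background

**State tracking.** Let $\mathcal V$ be a vocabulary of size $V\ge2$. An automaton has a set $S$ of at most $w$ states, all reachable from a start state $s_0$. Each token maps $S$ to itself, and $rx$ denotes the state reached from $r$ on reading the word $x$. A document $(x,y)$ is generated in three steps.

1. Draw a length $n\sim\mathrm{Poisson}(T)$.
2. Draw a prompt $x\sim\mu^n$, where $\mu(a)\ge\mu_0>0$ for every token $a$.
3. Draw an answer token $y\sim p(\cdot\mid s_0x)$.

The transitions, $\mu$ and $p$ are unknown, and many states may share an answer distribution. A model $\theta$ has risk $R(\theta)=\mathbb E[-\log P_\theta(y\mid x)]$. The Bayes risk is $R^*$. In a *permutation automaton*, every token permutes $S$.

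**Quotients and plateaus.** A *congruence* $\mathcal B$ is a partition of $S$ such that every token maps each block into a block. The blocks form a quotient automaton. If $B(x)$ is the block containing $s_0x$, the *plateau* of $\mathcal B$ is the conditional entropy
$$R_{\mathcal B}=H(y\mid B(x)).$$
This is the least risk of a model that tracks only the block. The one-block partition gives the unigram risk $H(y)$, and the partition into singletons gives $R^*$.

A permutation automaton is *primitive* if it has no other congruences. This holds, for example, if the tokens generate the symmetric group on $S$, or if $|S|$ is prime.

**Access to the teacher.** The learner draws independent documents and may evaluate a teacher $P_\zeta$ on any context. It knows the numerical parameters in each theorem, and its student must run without the teacher. We take $\gamma,\varepsilon,\delta\in(0,1)$ throughout.

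**Assumption 2.1.** The teacher's per-token log-loss is always at most $M$, where $M\ge1$.

Mixing the teacher with a little of the uniform distribution enforces this.

## 3 Theoretical analysis: How weak can a useful teacher be?

### 3.1 Every teacher can be rounded down to a plateau

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Suppose the documents come from a permutation automaton and*
$$T\ge Cw^{18}\mu_0^{-4}\log^2(2wM/\gamma).$$
*For every teacher, SPLICE runs in time $\mathrm{poly}(T,M,1/\gamma,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$, it returns a student $\hat\theta$ with at most $w$ states such that*
$$R(\hat\theta)\le\max\{R_{\mathcal B}:\ \mathcal B\text{ a congruence},\ R_{\mathcal B}\le R(\zeta)+\gamma\}+\varepsilon.$$

**Corollary 3.2.** *If the automaton is also primitive and $R(\zeta)<H(y)-\gamma$, then $R(\hat\theta)\le R^*+\varepsilon$.*

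**Remark 3.3.** The theorem assumes no separation between states and no spectral gap. The required length is polylogarithmic in $1/\gamma$, so the edge may be any inverse polynomial in $T$. A teacher that is exact on an arbitrary $T^{-10}$ fraction of prompts and uniform elsewhere suffices for the parity task of Sec. 3.4. Its total variation bias is essentially that of a coin toss.

### 3.2 Beyond reversible automata

Tokens may also overwrite information. Two states are *mergeable* if some word sends them to the same state. An automaton is *forgetful*, or synchronizing, if every pair is mergeable.

An automaton has *irreducible memory* if it is strongly connected and not forgetful, while each of its proper quotients is forgetful. Primitive permutation automata with at least two states have this property. So does the non-reversible automaton on $\{a,b,c\}$ that stores whether the last token was $a$ and the parity of the number of occurrences of $ab$.

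Such automata can contain exponentially unlikely events, so we need a time scale.

**Assumption 3.4.** There is an integer $\tau\ge1$ such that:

(a) if some word sends an ordered pair of states $q$ to $q'$, then a random word of some fixed length at most $\tau$ does so with probability at least $1/\tau$;

(b) after $\tau$ random tokens, the state distributions from any two starting states are within total variation $1/2$.

Let $R_{\rm blind}$ be the least risk of a predictor from which the first $\lfloor\sqrt T/2\rfloor$ tokens are masked.

**Theorem 3.5.** *Suppose the automaton has irreducible memory and satisfies Assumption 3.4. Let $T$ exceed a fixed polynomial in $w$, $\tau$ and $\log(2M/\gamma)$. If $R(\zeta)\le R_{\rm blind}-\gamma$, then with probability at least $1-\delta$, SPLICE returns a student with $R(\hat\theta)\le R^*+\varepsilon$. It runs in time $\mathrm{poly}(T,1/\mu_0,M,1/\gamma,1/\varepsilon,1/\delta)$.*

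Thus a faint memory of how a document began reveals the whole automaton, including its short-lived parts.

### 3.3 Next-token prediction with dependent tokens

A *finite-state LM* is a distribution $\mathcal D$ on $\mathcal V^T$ with at most $w$ states at each position. The current state determines the law of the next token, and the two together determine the next state. Both rules may depend on the position.

For states $r,r'$ at position $t$, define
$$\Lambda_t(r,r')=\mathbb E\big[-\tfrac1T\log P_\zeta(v\mid u)\big].$$
Here $u$ is a random prefix that leads to $r$, and $v$ is an independent continuation from $r'$.

**Theorem 3.6.** *Suppose that for all $0<t<T$ and all distinct states $r,r'$ of positive probability at position $t$,*
$$\big|\Lambda_t(r,r')+\Lambda_t(r',r)-\Lambda_t(r,r)-\Lambda_t(r',r')\big|\ge\gamma.\tag{1}$$
*Then in time $\mathrm{poly}(w,V,T,M,1/\gamma,1/\varepsilon,1/\delta)$ one can find, with probability at least $1-\delta$, a student with $\mathrm{KL}(\mathcal D\,\|\,P_{\hat\theta})\le\varepsilon$.*

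Condition (1) holds when the teacher slightly prefers matched continuations to mismatched ones on average. It requires no accuracy on any individual context.

### 3.4 Distillation on the corpus is not enough

In the *parity task* there are two states, $\mu$ is uniform, and an unknown subset of tokens flips the state. The answer is the state, flipped with probability $\alpha$.

The learning parity with noise (LPN) assumption concerns samples $(z,\langle z,z^*\rangle\oplus\text{noise})$, where $z$ and the secret $z^*$ are uniform in $\{0,1\}^V$. It says that, at every constant noise rate in $(0,1/2)$, polynomial-time algorithms have negligible advantage in distinguishing these from uniform samples.

**Theorem 3.7.** *Assume LPN. Fix $\alpha\in(0,1/2)$, $c>0$ and a polynomially bounded $T\ge V^2$. Consider polynomial-time learners that evaluate the teacher only on the prompts of their corpus documents. No such learner achieves risk at most $\log2-1/\mathrm{poly}(V)$ with probability $2/3$ for every parity task and every teacher with $R(\zeta)\le R^*+c$.*

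This covers every distillation weight, temperature, switching time and loss-based selection rule. Soft labels at prompt positions need not help, since the law of those tokens is known here. The theorem also shows that a teacher sitting on a plateau may offer no further progress: the uniform teacher can be simulated for free.

## 4 SPLICE: Scoring real continuations after unrelated prefixes

**Signatures.** Put $\nu=2\sqrt{\log(8M/\gamma)}$ and $\mathcal N=\{n:|n-T|\le\nu\sqrt T\}$. The hypotheses on $T$ ensure $\nu+1\le\sqrt T/2$, and the Poisson tail bound gives
$$\Pr(n\notin\mathcal N)\le2e^{-\nu^2/4}=\gamma/(4M).\tag{2}$$

Fix an integer interval $W\subseteq[0,\sqrt T]$. A *probe* $\pi=(n,t,u)$ consists of a document length $n$ conditioned on $\mathcal N$, a uniform $t\in W$, and a prefix $u\sim\mu^t$. Its tokens can be taken from fresh documents. Suppressing $n$, define
$$U_t(u,r)=\mathbb E[-\log P_\zeta(y\mid uv)],\qquad v\sim\mu^{n-t},\quad y\sim p(\cdot\mid rv).$$
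The *signature* of $r$ is the function $e_r(\pi)=U_t(u,r)$, with the $L^2$ norm over probes.

A *cell* $C$ is a set of words of one length $j$, and its mass is $\mu^j(C)$. Its signature $e_C$ is the average of $e_{s_0u'}$ over $u'\sim\mu^j$ conditioned on $C$.

Cell signatures can be estimated without knowing the automaton. Draw a document $(u'v,y)$ of length $j+n-t$ with $u'\in C$, and return $-\log P_\zeta(y\mid uv)$. Whatever the teacher is, this is an unbiased estimate of $e_C(\pi)$.

Call a congruence *$\sigma$-separated* if the convex hull of each block's signatures has diameter at most $\sigma$, and distinct hulls are at distance at least $2\sigma$.

**Algorithm 1 (SPLICE).** The inputs are a depth $J$ and a list of scales. Run steps 1 and 2 for every interval $W$ and every listed scale $\sigma$.

1. *First stage: learn transitions with the teacher.* Start with one node, whose witness is the cell containing the empty word. While some node lacks an outgoing edge:
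   - By sampling, find a cell of nearly maximal mass whose words have length at most $J+1$, follow known edges, and end by taking the same missing edge.
   - Estimate its squared signature distance to each witness.
   - If an estimate is at most $2.5\sigma^2$, direct the edge to that node. Otherwise direct it to a new node with this cell as witness.

   Abort the run if it exceeds $w$ nodes or its polynomial time budget.
2. *Second stage: train on the corpus alone.* Fit an answer distribution at each node by add-one counting.
3. Return the candidate with the least held-out loss.

**Lemma 4.1.** *Suppose a random word visits each given state within $J$ steps with probability at least $1/J$, where $J+1\le\sqrt T$. Suppose $\mathcal B$ is $\sigma$-separated for one of the pairs $(W,\sigma)$ tried. Then $R(\hat\theta)\le R_{\mathcal B}+\varepsilon$ with probability at least $1-\delta$. The time is polynomial in $w,T,M,1/\mu_0,1/\gamma,1/\varepsilon,1/\delta$, the number of scales and their inverses.*

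**Why a separated congruence exists.** Conditioning on the first token of $v$ gives
$$U_t(u,r)=\mathbb E_{a\sim\mu}\,U_{t+1}(ua,ra).\tag{3}$$
So $U_t$ is the Doob martingale of the teacher's loss. Rawat et al. (2024) assume bounds on the increments of the analogous martingale for the student. Here the stability we need comes for free, because the energy of a bounded martingale can double only logarithmically often above a given floor.

On a window where the energy does not double, the teacher's *averaged* behavior must respect the true transitions. This holds however poor its individual predictions are. The signatures then cluster into a congruence, and the teacher has almost no edge within a cluster.

## 5 Related work

**Learning from weak models.** Weak-to-strong generalization (Burns et al., 2023) has been explained by misfit (Charikar et al., 2024), expansion (Lang et al., 2024) and regularization in random feature models (Medvedev et al., 2025; Wu et al., 2026). These accounts, like that of Rawat et al. (2024), are statistical. Panigrahi et al. (2025) show that intermediate teacher checkpoints accelerate the learning of sparse parities. Theorem 3.1 uses only the teacher's loss.

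**Learning automata.** Learning from samples is hard under LPN (Kearns et al., 1994; Mossel and Roch, 2005). Giapitzakis et al. (2025) prove statistical query hardness for permutation automata under uniform inputs.

Queries remove the obstacle for automata (Angluin, 1987) and for hidden Markov models (Kakade et al., 2023; Liu and Moitra, 2024). The latter class is larger than ours, but those oracles answer according to the source itself. Ron and Rubinfeld (1995) allow persistent *random* errors.

Our first stage is state merging in the manner of Ron et al. (1998) and Clark and Thollard (2004). Describing a state by expected features of its future comes from predictive state representations (Littman et al., 2001; Hefny et al., 2015). Theorem 3.6 follows readily from these ideas once the spliced statistic is chosen. The main work here is deriving separation from a single bound on the loss.

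**Amplifying a small advantage.** For parity, the phenomenon goes back to Goldreich and Levin (1989) and to Yao's XOR lemma (Levin, 1987; Impagliazzo et al., 2010). Our choice of a stable window is in the spirit of Levin's proof and of energy-increment arguments. List decoding of homomorphisms (Dinur et al., 2008; Babai et al., 2018) assumes known groups and an oracle that guesses group elements. In our setting the group is unknown, the states are hidden, and in Theorem 3.5 the transitions need not be invertible.

Appendix C uses the stability congruence of Culik et al. (2002) and an equal-weight argument akin to that of Friedman (1990).

## 6 Conclusion

For reversible state tracking on long documents, a teacher whose loss lies between two plateaus is as useful as one on the lower plateau, up to polynomial overhead. Reaching that plateau can require evaluating the teacher outside the corpus.

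The results have limits. The polynomials are large, and the student is built by state merging rather than gradient descent. Theorems 3.1 and 3.5 use independent prompt tokens and variable lengths. "Weak" refers to loss rather than parameter count. Finally, the teacher is taken as given: on the hard instances, LPN rules out training it cheaply from the same corpus. Whether gradient training on spliced documents achieves the same amplification is open.

# Appendix

## A Proof of Lemma 4.1

**Comparing cells.** Every document length $k$ that the algorithm requests satisfies $|k-T|\le(\nu+1)\sqrt T\le T/2$. The bounds $k!\le e\sqrt k(k/e)^k$ and $k\log(k/T)-k+T\le(k-T)^2/T$ give
$$\Pr(n=k)\ge \frac{e^{-(\nu+1)^2}}{e\sqrt{2T}}.$$
This is inverse-polynomial in $T$ and $M/\gamma$. Rejection sampling is therefore efficient for cells of inverse-polynomial mass.

For one probe $\pi$, multiply two independent estimates of $e_C(\pi)-e_{C'}(\pi)$. The product is bounded by $M^2$ in absolute value and has mean $\|e_C-e_{C'}\|^2$. By Hoeffding's inequality, polynomially many probes estimate this to within $\sigma^2$. If each cell leads into a single block, comparison with $2.5\sigma^2$ decides whether the two blocks coincide.

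**First stage.** Assume inductively that the nodes represent distinct blocks and that all known edges are correct. Suppose the edge $(B,a)$ is missing. With probability at least $\mu_0/J$, a random word reaches $B$ within $J$ steps and then reads $a$. Such a word takes some missing edge within $J+1$ steps.

Classify words by the first missing edge they take and the time at which they take it. One of the resulting cells has mass at least $\mu_0/(J(J+1)wV)$, and sampling finds a cell with at least half this mass. Since $\mathcal B$ is a congruence, that cell leads into a single block, so the new edge is assigned correctly. After at most $wV$ rounds, the graph is the quotient automaton.

**Second stage.** For $X\sim\mathrm{Bin}(m,q)$ we have $\mathbb E[1/(X+1)]\le1/((m+1)q)$. Hence the add-one estimate $\hat p$ of a distribution $p$ from $m$ samples satisfies
$$\mathbb E\,\mathrm{KL}(p\|\hat p)\le\mathbb E\sum_y \frac{p(y)^2}{\hat p(y)}-1\le\frac{V-1}{m+1}.$$
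Apply the binomial inequality again to the number of the $N$ training documents that reach a given node. Each node then contributes at most $V/(N+1)$ to the expected excess risk over $R_{\mathcal B}$. By Markov's inequality, a polynomial $N$ makes the excess at most $\varepsilon/2$ with probability at least $1-\delta/3$.

Every candidate has loss at most $\log(N+V)$. Held-out selection with polynomially many documents therefore loses at most another $\varepsilon/2$. A union bound over all estimates completes the proof. ∎

## B Proof of Theorem 3.1

The tokens generate a group $G$, which is transitive on $S$ because all states are reachable. Put
$$\eta=\frac{\gamma}{4w^6},\qquad L=\lceil144w^8/\mu_0^2\rceil,\qquad d(r,r')=\|e_r-e_{r'}\|.$$

### B.1 Signature distances are nearly invariant

**Lemma B.1.** *There is an interval $W$ such that $d(rg,r'g)\le2d(r,r')+\eta$ for all $r,r'\in S$ and $g\in G$.*

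*Proof.* For an ordered pair $q=(r,r')$ and a $G$-orbit $O$ of ordered pairs, define
$$F_t(u,q)=U_t(u,r)-U_t(u,r'),\qquad D_t(q)=\mathbb E F_t(u,q)^2,\qquad \mathcal E_t(O)=\sum_{q\in O}D_t(q).$$
The expectation is over $u\sim\mu^t$ and over $n$ conditioned on $\mathcal N$. Every token permutes $O$, so (3) gives
$$\mathcal E_{t+1}(O)-\mathcal E_t(O)=\sum_{q\in O}\mathbb E\big(F_{t+1}(ua,qa)-F_t(u,q)\big)^2\ge0.\tag{4}$$

*Choice of the window.* By transitivity there are at most $w$ orbits, and each has energy at most $w^2M^2$. Thus $\sum_O\log_2(\mathcal E_t(O)+\eta^2)$ is nondecreasing in $t$, with total increase at most $w\log_2(1+w^2M^2/\eta^2)$.

By the hypothesis on $T$, it increases by at most $1$ across some $[t_0,t_0+L]\subseteq[0,\sqrt T]$. Take $W=\{t_0,\dots,t_0+L-1\}$. Then $d^2=D$, where $D=L^{-1}\sum_{t\in W}D_t$.

Fix an orbit $O$ and put $A=\mathcal E_{t_0}(O)+\eta^2$. On $[t_0,t_0+L]$, its energy stays below $2A$ and grows by at most $A$.

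*Near-harmonicity.* For a function $f$ on $O$, let $(Kf)(q)=\mathbb E_af(qa^{-1})$. Then
$$D_{t+1}(q)-KD_t(q)=\mathbb E\big[F_{t+1}(ua,q)^2-F_t(u,qa^{-1})^2\big].$$
Factor the difference of squares and apply Cauchy–Schwarz with (4). This gives
$$\|D_{t+1}-KD_t\|_{\ell^1(O)}\le\sqrt{8A\,(\mathcal E_{t+1}(O)-\mathcal E_t(O))}.$$
Average over $t\in W$, using concavity of the square root and $\|D_{t_0+L}-D_{t_0}\|_{\ell^1(O)}\le3A$. We obtain
$$\|D-KD\|_{\ell^1(O)}\le\frac{\sqrt8A}{\sqrt L}+\frac{3A}L\le\frac{6A}{\sqrt L}.\tag{5}$$

*Near-constancy.* List the values of $D$ on $O$ as $D_{(1)}\ge D_{(2)}\ge\cdots$. For $0<k<|O|$, let $Q$ consist of the first $k$ pairs in this list. For every token $a$,
$$\sum_{q\in Q}D(q)-\sum_{q\in Qa^{-1}}D(q)\ge0.$$
Since $O$ is one orbit, some token has $Qa^{-1}\ne Q$. For that token the difference is at least $D_{(k)}-D_{(k+1)}$. Averaging over $a$ and using (5) gives
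$$\mu_0\,(D_{(k)}-D_{(k+1)})\le6A/\sqrt L.$$
Summing over $k$, we get $\max_OD-\min_OD\le A/(2w^2)$.

By monotonicity of the energy, $A\le w^2\max_OD+\eta^2$. Therefore $\max_OD\le2\min_OD+\eta^2$, and taking square roots proves the lemma. ∎

### B.2 A separated congruence at a polynomial scale

**Lemma B.2.** *For this $W$, some congruence $\mathcal B$ is $\sigma$-separated for a scale $\sigma\in\{\eta,2\eta,\dots,w^5\eta\}$.*

*Proof.* The pseudometric $d^*(r,r')=\max_{g\in G}d(rg,r'g)$ is $G$-invariant and satisfies $d\le d^*\le2d+\eta$. Start with the partition into singletons and $\sigma=\eta$. We maintain a congruence whose blocks have $d^*$-diameter at most $\sigma$.

Join two blocks if they contain points at $d^*$-distance at most $15\sigma$. If no two blocks are joined, stop. Otherwise replace the blocks by the connected components.

The new partition is $G$-invariant. By transitivity, every new block consists of the same number $k\ge2$ of old blocks. Its diameter is at most $16k\sigma$, which we take as the new $\sigma$. Since $16k\le k^5$ and the product of all the numbers $k$ is at most $w$, the final $\sigma$ is in the stated list.

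At termination, each block's hull has diameter at most $\sigma$. States in different blocks satisfy $d\ge(15\sigma-\eta)/2\ge7\sigma$. Their hulls are therefore at least $5\sigma$ apart. ∎

### B.3 The teacher does not beat this plateau

**Lemma B.3.** *The congruence of Lemma B.2 satisfies $R_{\mathcal B}\le R(\zeta)+\gamma$.*

*Proof.* Let $r$ lie in the block of $s_0$, and let $O$ be the orbit of $(s_0,r)$. Every pair in $O$ lies within a block. By (4),
$$D_0(s_0,r)\le\mathcal E_0(O)\le\sum_{q\in O}D(q)\le w^2\sigma^2\le(\gamma/4)^2.$$

Now draw $r$ uniformly from the block of $s_0$, and draw $y'\sim p(\cdot\mid rx)$. The last bound and (2) give
$$R(\zeta)\ge\mathbb E[-\log P_\zeta(y'\mid x)]-\gamma/2.$$

Given $x$, the state $rx$ is uniform on $B(x)$. So $y'$ is independent of $x$ given $B(x)$. Put
$$\bar P(\cdot\mid B)=\mathbb E[P_\zeta(\cdot\mid x)\mid B(x)=B].$$
For $s\in B$, let $\phi(s)\in[0,M]$ be the expected log-loss of $\bar P(\cdot\mid B)$ under $p(\cdot\mid s)$. By Jensen's inequality and the definition of $R_{\mathcal B}$,
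$$\mathbb E[-\log P_\zeta(y'\mid x)]\ge\mathbb E\phi(rx),\qquad \mathbb E\phi(s_0x)\ge R_{\mathcal B}.$$

It remains to compare the laws of $rx$ and $s_0x$. Because the length is Poisson, these are the time-$T$ laws of a continuous-time chain with uniform stationary distribution. Let $f$ be a mean-zero function on $S$. Cauchy–Schwarz along a simple path from its maximum to its minimum gives
$$\tfrac12\,\mathbb E_a\sum_s(f(s)-f(sa))^2\ge\frac{\mu_0}{2w}(\max f-\min f)^2\ge\frac{\mu_0}{2w^2}\|f\|_2^2.$$
This Poincaré inequality bounds the total variation distance between the two laws by $\sqrt w\,e^{-\mu_0T/(2w^2)}\le\gamma/(2M)$. Hence $\mathbb E\phi(rx)\ge R_{\mathcal B}-\gamma/2$. ∎

*Proof of Theorem 3.1.* The mean return time to any state $r$ is $|S|\le w$. Each excursion from $r$ starts with a given token with probability at least $\mu_0$. So the mean time to go from $r$ to $ra$ is at most $w/\mu_0$, and all mean hitting times are at most $w^2/\mu_0$.

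By Markov's inequality, Lemma 4.1 applies with $J=\lceil2w^2/\mu_0\rceil$ and the scales of Lemma B.2. Lemma B.3 completes the proof. Corollary 3.2 follows because its hypothesis excludes the plateau $H(y)$. ∎

## C Proof of Theorem 3.5

We show that the partition into singletons is separated. Put
$$c=(w\tau)^{-3},\qquad\kappa=(c/200)^2,\qquad\rho=\frac{\kappa\gamma^2}{16wM^2},\qquad m=w\tau^2\lceil\log_2(w/\rho)\rceil.$$

### C.1 Minimal images

Call a word $z$ *complete* if $|Sz|$ takes its minimum value $k$, and call $Sz$ a *minimal image*. Equivalently, no two distinct states of $Sz$ are mergeable. We use three facts.

- Every word maps a minimal image bijectively onto a minimal image. A complete word $z$ maps it onto $Sz$.
- A pair inside a minimal image $Sz$ can be reached from each of its successors. Indeed, for any word $b$, the word $bz$ permutes $Sz$, so some power of it fixes $Sz$ pointwise.
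- A random word of length at least $m$ is complete with probability at least $1-\rho$. Indeed, by Assumption 3.4(a), each block of $\tau$ tokens shrinks a non-minimal image with probability at least $1/\tau$, and fewer than $w$ such reductions are needed.

By Assumption 3.4(b), after $m$ or more tokens the state laws from any two starts are within total variation $\rho$.

**Lemma C.1.** *For any states $r\ne r'$, there is a set $O$ of ordered pairs such that:*

1. *$O$ is closed under tokens and strongly connected;*
2. *$(r,r'')\in O$ for some $r''$ mergeable with $r'$;*
3. *the pairs of $O$ inside any minimal image form a connected graph on that image.*

*Proof.* Call a pair *stable* if all its successors are mergeable. Stability is preserved by tokens. It is transitive, since one can merge the first pair and then the second. So it is a congruence.

If $(r,r')$ were stable, the quotient by stability would be proper and hence forgetful. Every pair could then be sent to a stable pair and merged, which is impossible. Thus some word $z_1$ makes $q_1=(rz_1,r'z_1)$ non-mergeable. Extend $z_1$ so that it is complete.

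Let $O$ be the set of successors of $q_1$. Claim 1 follows from the second fact above.

By strong connectivity, $r$ lies in a minimal image. Choose $r''$ in that image with $r''z_1=r'z_1$. Then $q_1$ is a successor of $(r,r'')$, so $(r,r'')\in O$. This proves claim 2.

The equivalence relation generated by $O$ is a congruence other than equality, so its quotient is forgetful. Take $i,j$ in a minimal image $Sz$. For some word $b$, the states $ib$ and $jb$ are joined by a chain of pairs from $O$. Choose $N\ge1$ such that $(bz)^N$ fixes $Sz$ pointwise. Applying $z(bz)^{N-1}$ to the chain gives a chain from $i$ to $j$ inside $Sz$. This proves claim 3. ∎

### C.2 A stable window

Put $\tilde U_t(u,r)=U_t(u,r)-U_t(u,s_0u)$. This function satisfies (3), is bounded by $M$ in absolute value, and gives the same signature differences as $U_t$. The energy
$$\mathcal E_t=\mathbb E\sum_{i\in S}\tilde U_t(u,iu)^2\le wM^2$$
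is a sum of second moments of martingales, so it is nondecreasing.

Let $t_*=\lfloor\sqrt T/2\rfloor$. If the first $t_*$ tokens of its input are resampled, the teacher has risk at least $R_{\rm blind}$. By (2), independent $u,u'\sim\mu^{t_*}$ therefore satisfy
$$\mathbb E\,\tilde U_{t_*}(u,s_0u')\ge3\gamma/4.$$

For $t\ge t_*+m$, write $\tilde U_{t_*}(u,r)=\mathbb E_z\tilde U_t(uz,rz)$. When $z$ is complete, $rz\in Sz=Suz$. Thus $3\gamma/4\le\sqrt{\mathcal E_t}+\rho M$, which gives $\mathcal E_t\ge\gamma^2/4$.

The energy can therefore grow by a factor $1+\kappa$ only $O(\kappa^{-1}\log(2wM/\gamma))$ times. By the hypothesis on $T$, there is $t_0\ge t_*+m$ with $t_0+3m+\tau\le\sqrt T$ and
$$\mathcal E_{t_0+3m+\tau}\le(1+\kappa)\mathcal E,\qquad\text{where }\mathcal E=\mathcal E_{t_0}.\tag{6}$$
Take $W=\{t_0+2m,\dots,t_0+2m+\tau\}$. Note that $\rho wM^2\le\kappa\mathcal E/4$.

### C.3 All states are separated

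Write the probe's prefix as $u=u_0b$ with $|u_0|=t_0$. Put $I=Su_0$ and $h(i)=\tilde U_{t_0}(u_0,i)$ for $i\in I$. Draw $z\sim\mu^m$, and let $\mathcal G$ be the event that $u_0$ and $z$ are complete.

On $\mathcal G$, every state $s$ has a unique *origin* $i(s)\in I$ with $i(s)bz=sz$. Define
$$\hat e_s=\mathbb E_z[\mathbf 1_{\mathcal G}\,h(i(s))].$$
We have $\tilde U_t(u,s)=\mathbb E_z\tilde U_{t+m}(uz,sz)$. On $\mathcal G$, this integrand differs from $h(i(s))$ by an increment of one of the martingales in the energy. So (6) and Jensen's inequality give
$$\mathbb E\big(\tilde U_t(u,s)-\hat e_s\big)^2\le\kappa\mathcal E+2\rho M^2\le2\kappa\mathcal E.\tag{7}$$

Fix $r\ne r'$. Define a function $X$ of the probe as follows. If $u_0$ is complete and some $i\in I$ has $ib=r$, put $X=h(i)$. Otherwise put $X=0$. Then $\|X\|^2\le\mathcal E$.

Let $\mathcal A=\mathcal G\cap\{r\in Ib\}$, $Z=h(i(r))$ and $Z'=h(i(r'))$. Since $X=Z$ on $\mathcal A$,
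$$2\langle X,\hat e_r-\hat e_{r'}\rangle=\mathbb E[\mathbf 1_{\mathcal A}(Z-Z')^2]+\mathbb E[\mathbf 1_{\mathcal A}(Z^2-Z'^2)].\tag{8}$$

**The second term is small.** Write $b=b'b''$ with $|b''|=m$, so that $|b'|\ge m$. Condition on $n$, $t$ and complete words $u_0,b'',z$. Then $Ib=Sb''$, so $\mathcal A$ does not depend on $b'$.

For any state $s$, the event $i(s)=i$ says that $ib'$ lies in the fixed set $\{s':s'b''z=sz\}$. The probabilities of these $k$ events sum to $1$. By mixing, they differ by at most $\rho$, so each is within $\rho$ of $1/k$.

The conditional means of $Z^2$ and $Z'^2$ thus differ by at most $2\rho wM^2$. Incomplete words $b''$ contribute at most $\rho M^2$. The second term of (8) is therefore at most $\kappa\mathcal E$ in absolute value.

**The first term is large.** Take $O$ and $r''$ from Lemma C.1, and fix $n$ and a complete $u_0$. Since $h(s_0u_0)=0$, claim 3 gives a pair $(i,j)\in O$ inside $I$ with
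$$|h(i)-h(j)|\ge\frac1w\max_I|h|.$$
If $(ib,jb)=(r,r'')$, $z$ is complete and $r''z=r'z$, then $\mathcal A$ holds with $Z=h(i)$ and $Z'=h(j)$.

After $2m$ tokens, the pair $(i,j)$ is still in $O$. By claim 1 and Assumption 3.4(a), the condition on $b$ has probability at least $1/(\tau(\tau+1))$, averaged over $t\in W$. The conditions on $z$ hold with probability at least $1/\tau-\rho\ge1/(2\tau)$. Also,
$$\mathbb E\big[\mathbf 1_{\{u_0\text{ complete}\}}\max_Ih^2\big]\ge\mathcal E/w-\rho M^2\ge\mathcal E/(2w).$$
Multiplying these bounds shows that the first term of (8) is at least $c\mathcal E/8$.

**Conclusion.** By (8) and Cauchy–Schwarz, $\|\hat e_r-\hat e_{r'}\|\ge c\sqrt{\mathcal E}/17$. By (7),
$$\|e_r-e_{r'}\|\ge\frac{c\sqrt{\mathcal E}}{17}-2\sqrt{2\kappa\mathcal E}\ge\frac{c\sqrt{\mathcal E}}{25}\ge\frac{c\gamma}{50}.$$
So the partition into singletons is $\sigma$-separated for $\sigma=c\gamma/100$. Apply Lemma 4.1 with $J=\tau$, which is valid by Assumption 3.4(a) for diagonal pairs. ∎

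## D Proof of Theorem 3.6

At position $t$, use a random corpus prefix $u$ as the probe. Let $e_r(u)$ be the mean of $-T^{-1}\log P_\zeta(v\mid u)$ over continuations $v$ from $r$. Measure the mass of a cell under $\mathcal D$, and put $\beta=\varepsilon/(4T^2wV\log V)$.

Consider the conditional means of $e_r-e_{r'}$ given that $u$ leads to $r$ and given that it leads to $r'$. By (1), they differ by at least $\gamma$. If both states have probability at least $\beta/2$, it follows that
$$\|e_r-e_{r'}\|^2\ge\beta\gamma^2/4.$$

Build cells one position at a time, starting from the empty word. Extend each current cell by each token, and estimate the masses to within $\beta/2$. Discard the extensions whose estimate is below $\beta$.

Each remaining extension leads to a single state, whose probability is at least $\beta/2$. The comparison in Appendix A, with $\sigma=\gamma\sqrt\beta/4$, determines which extensions lead to the same state. Merge those, leaving at most $w$ cells.

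The total discarded mass is at most $2\beta TwV$. Predict uniformly after a discarded transition, which costs at most $2\beta T^2wV\log V=\varepsilon/2$ in KL divergence. In the remaining cells, use add-one estimates from $N$ fresh documents. By the chain rule and Appendix A, these contribute at most $TwV/(N+1)$ in expectation. Markov's inequality with a polynomial $N$ completes the proof. ∎

## E Proof of Theorem 3.7

**The teacher.** Choose independent bits $\xi(x)\sim\mathrm{Bernoulli}(\alpha')$, one for each prompt. The teacher assigns probability $1-\alpha$ to the bit $g(x)=s_0x\oplus\xi(x)$ and probability $\alpha$ to the other bit. Its excess risk is
$$\Pr_x(\xi(x)=1)\,(1-2\alpha)\log\frac{1-\alpha}{\alpha}.$$
For a small enough constant $\alpha'\in(0,1/2)$, this is at most $c/2$ with probability at least $1/2$ over $\xi$. Mixing in a small constant amount of the uniform distribution on $\mathcal V$ enforces Assumption 2.1 and keeps the excess below $c$.

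**Simulating prompts.** Given an LPN sample $(z,b)$, draw the count of each token $a$ from $\mathrm{Poisson}(T/V)$ conditioned on having parity $z_a$. Order the tokens uniformly at random. The resulting prompt is within total variation $Ve^{-2T/V}$ of a true prompt, and its state is $\langle z,z^*\rangle$. Among polynomially many samples, prompts repeat with negligible probability.

**Simulating labels.** Use the LPN noise rate
$$\alpha''=\frac{\alpha\alpha'}{\alpha\alpha'+(1-\alpha)(1-\alpha')}.$$
The event $y=g(x)$ has a known probability and is independent of the state, so we sample it first. Given either outcome, $y$ is the state flipped with a known probability in $[\alpha'',1-\alpha'']$. We can therefore generate $y$, and hence $g(x)$, by adding independent noise to $b$. This simulates everything the learner sees, up to negligible error.

**Distinguishing.** Suppose the learner in the theorem existed. On LPN samples, with probability at least $1/3-o(1)$, it would return a student of risk at most $\log2-\varepsilon$, where $\varepsilon=1/\mathrm{poly}(V)$. By Jensen's inequality, such a student has
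$$\mathbb E P_{\hat\theta}(y\mid x)\ge\tfrac12+\tfrac\varepsilon2.$$
On uniform samples, $y$ is a fair bit independent of $x$, so this mean is at most $1/2$. Estimating it on fresh samples distinguishes the two cases with constant advantage, contradicting LPN. ∎
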